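\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\LL}{\mathbf{L}^2}
\newcommand{\Sp}{\mathbf{S}^2}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Adm}{\mathcal{A}_{\mathcal{E}}}

\begin{document}

\title{Lipschitz mean-field SPDEs with jumps and their control: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the theorems of Dumitrescu, {\O}ksendal and Sulem on mean-field stochastic partial differential equations with jumps. For a coercive leading operator, Lipschitz coefficients and Lipschitz mean-field operators, we obtain the unique square-integrable variational solution of the forward equation and, in the filtration of the noise, of the backward equation. Each proof is one contraction, built from scalar linear equations. No Galerkin approximation, weak limit or earlier solvability theorem for evolution equations is used. The two maximum principles with partial information follow from one identity, without a derivative process. The sufficient principle assumes concavity and a convex family of controls. The necessary principle assumes bounded mean-field gradients, a leading operator bounded above, and the usual admissibility of perturbations.
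\end{abstract}

\section{Introduction}

\subsection{A motivating example}

In the harvesting model of \cite{DOS}, a population with density $Y(t,x)$ in a bounded domain $D$ is harvested at a rate $u(t,x)$:
\[
dY=\Big(\tfrac12\Delta Y+b\,\E[Y]-uY\Big)dt+\sigma Y\,dW_t+\int_{\R^*}\theta(e)Y\,\tilde N(dt,de).
\]
With running reward $\log(uY)$, a formal use of the maximum principle gives $u=1/(Yp)$, where $p(T)$ is prescribed and
\[
dp=-\Big(\tfrac12\Delta p+b\,\E[p]+\sigma q+\int_{\R^*}\theta\gamma\,d\nu\Big)dt+q\,dW_t+\int_{\R^*}\gamma(e)\,\tilde N(dt,de).
\]
One therefore has to solve a mean-field backward SPDE with jumps. When $b=\sigma=\theta=0$ this is easy. In the eigenbasis of the Dirichlet Laplacian the equation splits into scalar linear equations, and martingale representation solves each of them.

The point of this note is that the general equation is \emph{one contraction away from this diagonal case}. After a change to an equivalent norm, the Riesz map $\Lambda:V\to V^*$ of any separable Hilbert triple is diagonal, even if the embedding is not compact. We write the entire drift $B$, including its unbounded part and its mean-field terms, as
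\[
B=\kappa\Lambda-(\kappa\Lambda-B),
\]
and freeze the bracket. For large $\kappa$ the resulting map is a contraction, as one sees by expanding a square.

\subsection{Results and earlier work}

We prove the four general theorems of \cite{DOS}. Its main existence and uniqueness result, for the backward equation, is Theorem~\ref{th:back} below. \emph{The whole proof of that theorem consists of Section~\ref{sec:back} and the two lemmas of Appendix~\ref{app:A}.} The other three are the forward theorem and the two maximum principles. The tools quoted are the spectral theorem, Banach's fixed point theorem and real-valued stochastic calculus.

As in the proofs of \cite{DOS}, solutions are square-integrable variational solutions. We also spell out hypotheses on which the April 2017 version of \cite{DOS} relies without listing them in the statements:
\begin{itemize}
\item the mean-field operators have bounded derivatives (Lipschitz continuity is enough in Theorems~\ref{th:forw} and~\ref{th:back}, and Theorem~\ref{th:suff} needs no bound);
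\item in Theorem~\ref{th:back} the filtration is generated by the noise;
\item in Theorem~\ref{th:suff} the admissible controls form a convex set.
\end{itemize}
Appendix~\ref{app:B} shows that the theorems become false if these are simply omitted. In Theorem~\ref{th:nec} we also use $2\langle Lv,v\rangle\le\lambda|v|_H^2$, a consequence of the coercivity under which \cite{DOS} solves the state equation.

The proof of the backward theorem in \cite{DOS} iterates on the mean-field arguments and calls, at every step, on the existence theorem of {\O}ksendal, Proske and Zhang \cite{OPZ}; see \cite{MZ} for a recent treatment of backward equations with jumps. In the Brownian case, Tang and Meng \cite{TM} use continuation in a parameter. They start from the linear theorem of Du and Meng \cite{DM}, which is proved by Galerkin approximation and weak compactness. The outer iteration can be shortened to a contraction in an exponentially weighted norm, as is done in finite dimension in \cite{EPQ,AHO}, but the linear theory is then still needed underneath. For forward equations, \cite{MSS,GK} replace finite-dimensional projections by other approximations, in settings that are in several respects more general than ours.

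The present argument is simpler in three ways: (i) one contraction replaces both the linear theory and the outer iteration; (ii) path regularity and the energy identity come from summing scalar statements, with no regularization (compare Krylov \cite{K}); (iii) the necessary maximum principle needs no differentiation of the state with respect to the control.

The ingredients are old. Subtracting a strongly monotone Lipschitz map from a multiple of the Riesz map is Zarantonello's device \cite{Z}. It is akin to Campanato's near operators \cite{C}, and it is used for deterministic parabolic problems in \cite{BSS}. The dyadic decomposition in Lemma~\ref{lem:basis} is known from the theory of operator ranges \cite{FW}. Exact increment formulas go back to Rozonoer \cite{R}, and our proof of sufficiency is a condensed form of Mangasarian's argument \cite{M}, as used in \cite{FOS,DOS}. What we add is the combination that reduces the stochastic equations directly to scalar ones.

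Section~\ref{sec:mp} fixes the notation and proves the maximum principles. Sections~\ref{sec:forw} and~\ref{sec:back} treat the forward and the backward equation. Apart from notation, these three sections are independent.

\section{Maximum principles under partial information}\label{sec:mp}

\subsection{Framework and the control problem}

The filtered space $(\Omega,\mathcal F,\mathbb F=\{\mathcal F_t\}_{0\le t\le T},P)$ satisfies the usual conditions. It carries a real $\mathbb F$-Brownian motion $W$ and an independent $\mathbb F$-Poisson random measure $N$ with marks in $\R^*=\R\setminus\{0\}$ and compensator $\nu(de)dt$, where $\int e^2\nu(de)<\infty$. The compensated measure is $\tilde N$. The following notation is used throughout.
\begin{itemize}
\item $V\subset H\subset V^*$ are separable real Hilbert spaces, with $V$ continuously and densely embedded in $H$. The duality $\langle\cdot,\cdot\rangle$ extends the scalar product of $H$.
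\item $K=H\times L^2_\nu(H)$ and $K_0=\R\times L^2_\nu(\R)$. For $\Phi=(Z,U)$ with values in $K$ or $K_0$,
\[
\Phi_t\,dM_t:=Z_t\,dW_t+\int_{\R^*}U_t(e)\,\tilde N(dt,de).
\]
\item $\LL(X)$ is the space of predictable $X$-valued processes with $\E\int_0^T|y_t|_X^2dt<\infty$, modulo $dt\otimes dP$-null sets. A square-integrable progressive process is identified with its predictable version. In particular, a c\`adl\`ag integrand $Y_t$ is read as $Y_{t-}$.
\item $\Sp$ is the space of adapted c\`adl\`ag $H$-valued processes with $\E\sup_t|Y_t|_H^2<\infty$.
\item $(\cdot,\cdot)_P$ and $\|\cdot\|_P$ are the scalar product and the norm of $L^2(P)$.
\end{itemize}

In this section $D\subset\R^d$ is a bounded domain, $H=L^2(D)$ and $V=W^{1,2}_0(D)$. Let $L:W^{1,2}(D)\to V^*$ be bounded and linear, and define $L^*:V\to V^*$ by $\langle L^*p,v\rangle=\langle Lv,p\rangle$. The state $Y=Y^u$ satisfies
\begin{equation}\label{state}
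dY=\big[LY+b(t,x,Y,\bF(Y),u,\bG(u))\big]dt+\Sigma(t,x,Y,\bF(Y),u,\bG(u))\,dM_t,
\end{equation}
with initial and Dirichlet data that do not depend on $u$. Here $\Sigma=(\sigma,\theta)$ is $K_0$-valued. The operators $\bF,\bG:L^2(P)\to\R$ are Fr\'echet differentiable and act on the random variables $Y(t,x)$ and $u(t,x)$; their gradients are elements of $L^2(P)$. We maximize
\[
J(u)=\E\Big[\int_0^T\!\!\int_D f(t,x,Y,\bF(Y),u,\bG(u))\,dx\,dt+\int_D g\big(x,Y(T,x),\bF(Y(T,x))\big)dx\Big].
\]
The functions $b,\Sigma,f,g$ are measurable, and $b,\Sigma$ may depend predictably on $\omega$. All four are $C^1$, with uniformly bounded derivatives, in $z=(y,\bar y,u,\bar u)$, where $u$ ranges over an interval $\mathbf A$.

The information of the controller is a subfiltration $\mathcal E_t\subset\mathcal F_t$. We are given a family $\Adm\subset\LL(H)$ of $\mathcal E$-predictable $\mathbf A$-valued controls, for each of which \eqref{state} has a unique solution and $J$ converges absolutely. Solutions are variational: $Y\in\Sp\cap\LL(W^{1,2}(D))$, the coefficients $b$ and $\Sigma$ along $Y$ lie in $\LL(H)$ and $\LL(K)$, the equation holds in $V^*$, and the Dirichlet data prescribe $Y_t$ modulo $V$. So the difference of two states lies in $\LL(V)$ and starts from $0$.

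For $p\in\R$ and $\Phi=(q,\gamma)\in K_0$, the \emph{Hamiltonian} is
\[
\Ham(t,x,z,p,\Phi)=f(t,x,z)+b(t,x,z)\,p+(\Sigma(t,x,z),\Phi)_{K_0}.
\]
Fix $\hat u\in\Adm$ with state $\hat Y$. A hat denotes evaluation along $\hat u$, $\hat Y$ and the adjoint processes $(\hat p,\hat\Phi)$. Put
\[
\nabla_y\hat\Ham=\hat\Ham_y+\E[\hat\Ham_{\bar y}]\,\nabla\bF(\hat Y),\qquad
\nabla_u\hat\Ham=\hat\Ham_u+\E[\hat\Ham_{\bar u}]\,\nabla\bG(\hat u).
\]
The \emph{adjoint equation} is
\begin{equation}\label{adjoint}
d\hat p=-\big[L^*\hat p+\nabla_y\hat\Ham\big]dt+\hat\Phi\,dM_t,\qquad
\hat p(T)=\hat g_y+\E[\hat g_{\bar y}]\,\nabla\bF(\hat Y(T)).
\end{equation}
As in \cite{DOS}, both maximum principles suppose that a solution is given. This means that $\hat p\in\Sp\cap\LL(V)$, $\hat\Phi\in\LL(K)$, $\nabla_y\hat\Ham\in\LL(H)$, and \eqref{adjoint} holds in $V^*$.

For square-integrable random variables $Y,u$, with $u$ in $\mathbf A$, and for fixed $(t,x)$, set
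\begin{gather*}
\Ham[Y,u]=\Ham\big(t,x,Y,\bF(Y),u,\bG(u),\hat p(t,x),\hat\Phi(t,x)\big),\\
h(Y,u)=\E\,\Ham[Y,u],\qquad \ell(Y)=\E\,g(x,Y,\bF(Y)).
\end{gather*}

\begin{lemma}\label{lem:inc}
{\rm(a)} For a.e.\ $(t,x)$, the function $h$ is Fr\'echet differentiable at $(\hat Y,\hat u)$ with gradient $(\nabla_y\hat\Ham,\nabla_u\hat\Ham)$. For a.e.\ $x$, the function $\ell$ is Fr\'echet differentiable at $\hat Y(T)$ with gradient $\hat p(T)$.

{\rm(b)} If $u\in\Adm$ has state $Y$ and $\tilde Y=Y-\hat Y$, then
\begin{equation}\label{inc}
\begin{split}
J(u)-J(\hat u)={}&\int_0^T\!\!\int_D\Big[h(Y,u)-h(\hat Y,\hat u)-(\nabla_y\hat\Ham,\tilde Y)_P\Big]dx\,dt\\
&+\int_D\Big[\ell(Y(T))-\ell(\hat Y(T))-(\hat p(T),\tilde Y(T))_P\Big]dx .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
(a) We have $|\Ham_z|\le R:=C(1+|\hat p|+|\hat\Phi|_{K_0})$, and $R(t,x)\in L^2(P)$ for a.e.\ $(t,x)$. For square-integrable random values $X$ and $X+\delta$ of the variable $z$,
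\[
\big|\E[\Ham(X+\delta)-\Ham(X)-\Ham_z(X)\delta]\big|\le\|\delta\|_P\int_0^1\|\Ham_z(X+s\delta)-\Ham_z(X)\|_P\,ds .
\]
This is $o(\|\delta\|_P)$ by dominated convergence. Now apply the chain rule with $X=(Y,\bF(Y),u,\bG(u))$. The argument for $\ell$ is the same, with $R$ constant.

(b) Apply the product formula \eqref{product} to $\hat p$ and $\tilde Y$. The terms in $L$ and $L^*$ cancel, which leaves
\[
\E\langle\hat p(T),\tilde Y(T)\rangle=\E\int_0^T\!\!\int_D\Big[(b-\hat b)\hat p+(\Sigma-\hat\Sigma,\hat\Phi)_{K_0}-\nabla_y\hat\Ham\,\tilde Y\Big]dx\,dt .
\]
The first two terms in the bracket add up to $\Ham[Y,u]-\Ham[\hat Y,\hat u]-(f-\hat f)$. Solve for the integral of $f-\hat f$ and add that of $g-\hat g$.
\end{proof}

\subsection{The sufficient maximum principle}

\begin{theorem}[cf.\ {\cite[Theorem 2.1]{DOS}}]\label{th:suff}
Let $\Adm$ be convex, and let $\hat u\in\Adm$ have state $\hat Y$ and adjoint processes $(\hat p,\hat\Phi)$. Suppose that:
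\begin{itemize}
\item[\rm(i)] for a.e.\ $(t,x)$, the maps $Y\mapsto g(x,Y,\bF(Y))$ and $(Y,u)\mapsto\Ham[Y,u]$ are concave;
\item[\rm(ii)] for each $v\in\Adm$ and a.e.\ $(t,x)$, we have $\E\big[\Ham[\hat Y,v]\,\big|\,\mathcal E_t\big]\le\E\big[\Ham[\hat Y,\hat u]\,\big|\,\mathcal E_t\big]$ a.s.
\end{itemize}
Then $\hat u$ maximizes $J$ over $\Adm$.
\end{theorem}

\begin{proof}
Let $u\in\Adm$. By (i), $\ell$ and $h$ are concave. Hence the second bracket in \eqref{inc} is at most $0$, and the first is at most $(\nabla_u\hat\Ham,u-\hat u)_P$. Taking expectations in (ii) with $v=\hat u+(u-\hat u)/n$ gives
\[
(\nabla_u\hat\Ham,u-\hat u)_P=\lim_{n\to\infty}n\Big[h\big(\hat Y,\hat u+\tfrac1n(u-\hat u)\big)-h(\hat Y,\hat u)\Big]\le0 .
\]
Thus $J(u)\le J(\hat u)$.
\end{proof}

\subsection{The necessary maximum principle}

Concavity and convexity are now replaced by the two perturbation conditions of \cite{DOS}.
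\begin{itemize}
\item[\bf(A1)] If $s<T$ and $\vartheta$ is bounded and $\mathcal E_s\otimes\mathcal B(D)$-measurable, then $\vartheta\,\mathbf 1_{(s,T]}\in\Adm$.
\item[\bf(A2)] If $u,\beta\in\Adm$ and $\beta$ is bounded, then $u+\varepsilon\beta\in\Adm$ for all small $|\varepsilon|$.
\end{itemize}

\begin{theorem}[cf.\ {\cite[Theorem 2.3]{DOS}}]\label{th:nec}
Assume {\bf(A1)} and {\bf(A2)}, that $\nabla\bF$ and $\nabla\bG$ are bounded in $L^2(P)$, and that $2\langle Lv,v\rangle\le\lambda|v|_H^2$ on $V$ for some $\lambda$. Let $\hat u\in\Adm$ have state $\hat Y$ and adjoint processes $(\hat p,\hat\Phi)$. Then {\rm(i)} and {\rm(ii)} are equivalent:
\begin{itemize}
\item[\rm(i)] $\frac{d}{d\varepsilon}J(\hat u+\varepsilon\beta)|_{\varepsilon=0}=0$ for every bounded $\beta\in\Adm$;
\item[\rm(ii)] $\E[\nabla_u\hat\Ham(t,x)\,|\,\mathcal E_t]=0$ a.s., for a.e.\ $(t,x)$.
\end{itemize}
\end{theorem}

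Condition (ii) only makes sense almost everywhere, since $\hat\Phi$ is only defined almost everywhere.

\begin{proof}
Take $u=\hat u+\varepsilon\beta$. The maps $b,\Sigma,\bF,\bG$ are Lipschitz, so the energy identity \eqref{energy} with weight $e^{-\rho t}$ gives
\[
e^{-\rho T}\E|\tilde Y_T|_H^2\le\E\int_0^Te^{-\rho t}\big[(C-\rho)|\tilde Y_t|_H^2+C\varepsilon^2|\beta_t|_H^2\big]dt,
\]
with $C$ independent of $\rho$ and $\varepsilon$. Choose $\rho=C+1$. Then $\E|\tilde Y_T|^2_H=O(\varepsilon^2)$, and the function
$d_\varepsilon(t,x)=\|\tilde Y(t,x)\|_P+\|\varepsilon\beta(t,x)\|_P$ is $O(\varepsilon)$ in $L^2(dt\,dx)$.

Write the first bracket in \eqref{inc} as $\varepsilon(\nabla_u\hat\Ham,\beta)_P+r_\varepsilon d_\varepsilon$, with $r_\varepsilon=0$ where $d_\varepsilon=0$. The Lipschitz constant of $h$, and hence $|r_\varepsilon|$, is at most a constant times $\|R(t,x)\|_P$, which lies in $L^2(dt\,dx)$. Every sequence $\varepsilon\to0$ has a subsequence along which $d_\varepsilon\to0$ a.e., and along it $r_\varepsilon\to0$ a.e.\ by Lemma~\ref{lem:inc}(a). So $r_\varepsilon\to0$ in $L^2(dt\,dx)$, and $\iint r_\varepsilon d_\varepsilon=o(\varepsilon)$ by the Cauchy--Schwarz inequality. The same argument for $\ell$ shows that the second integral in \eqref{inc} is $o(\varepsilon)$. Therefore
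\[
\frac{d}{d\varepsilon}J(\hat u+\varepsilon\beta)\Big|_{\varepsilon=0}=\E\int_0^T\!\!\int_D\nabla_u\hat\Ham\,\beta\,dx\,dt .
\]

Since $\beta(t,x)$ is $\mathcal E_t$-measurable, (ii) implies (i). Conversely, assume (i). Let $s<s'<T$ and let $\vartheta$ be as in (A1). Subtracting the identities for $\vartheta\mathbf 1_{(s,T]}$ and $\vartheta\mathbf 1_{(s',T]}$ gives $\int_s^{s'}\E\langle\nabla_u\hat\Ham(t),\vartheta\rangle dt=0$. Divide by $s'-s$ and let $s'\downarrow s$. At every Lebesgue point $s$ of the square-integrable map $t\mapsto\nabla_u\hat\Ham(t)\in L^2(\Omega;H)$, we get $\E\langle\nabla_u\hat\Ham(s),\vartheta\rangle=0$ for all such $\vartheta$. This is (ii).
\end{proof}

\section{Existence and uniqueness for the forward equation}\label{sec:forw}

From now on the triple $V\subset H\subset V^*$ is arbitrary. We give $V$ the equivalent norm of Lemma~\ref{lem:basis}, which affects only the values of the constants in our assumptions. There are then an orthonormal basis $(w_k)$ of $H$ and weights $\mu_k>0$ such that, with superscripts denoting coordinates,
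\[
|v|_V^2=\sum_k\mu_k(v^k)^2,\qquad|\psi|_{V^*}^2=\sum_k\mu_k^{-1}(\psi^k)^2,\qquad\langle\psi,v\rangle=\sum_k\psi^kv^k .
\]
An element $\Phi\in K$ has coordinates $\Phi^k\in K_0$, and $|\Phi|_K^2=\sum_k|\Phi^k|^2$. The Riesz map $\Lambda:V\to V^*$ is given by $(\Lambda v)^k=\mu_kv^k$. For $\kappa>0$, expanding the square gives
\begin{equation}\label{square}
\kappa^{-1}|\kappa\Lambda v\pm\psi|_{V^*}^2=\kappa|v|_V^2\pm2\langle\psi,v\rangle+\kappa^{-1}|\psi|_{V^*}^2 .
\end{equation}

\begin{assumption}\label{as:forw}
The operator $L:V\to V^*$ is bounded and linear, and $-2\langle Lv,v\rangle+\lambda|v|_H^2\ge\alpha|v|_V^2$ on $V$ for some $\alpha>0$ and $\lambda\ge0$. The map
\[
(b,\Sigma):\Omega\times[0,T]\times H\times H\to H\times K
\]
is predictable in $(\omega,t)$ and uniformly Lipschitz in the other variables, and $(b,\Sigma)(\cdot,0,0)\in\LL(H\times K)$. The operator $\bF:L^2(\Omega;H)\to H$ is Lipschitz.\footnote{We read two misprints in Section 3 of \cite{DOS} as its proof does: the constant in front of $|v|_V^2$ is strictly positive, and the jump coefficient is Lipschitz in the norm of $L^2_\nu(H)$.}
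\end{assumption}

\begin{theorem}[cf.\ {\cite[Theorem 3.1]{DOS}}]\label{th:forw}
Let Assumption~\ref{as:forw} hold and let $\eta\in H$. Exactly one process $Y\in\LL(V)\cap\Sp$ satisfies, in $V^*$,
\[
dY_t=\big[LY_t+b(t,Y_t,\bF(Y_t))\big]dt+\Sigma(t,Y_t,\bF(Y_t))\,dM_t,\qquad Y_0=\eta .
\]
\end{theorem}

\begin{proof}
Let $\kappa,\rho>0$, to be chosen. Put $\|y\|_X^2=\E\int_0^Te^{-\rho t}|y_t|_X^2dt$ and
\[
Q(y)=\kappa\|y\|_V^2+\rho\|y\|_H^2 .
\]
Then $Q^{1/2}$ is a complete norm on $\LL(V)$.

\medskip\noindent\textbf{\textit{I. The diagonal equation.}}
Given $\psi\in\LL(V^*)$ and $\phi\in\LL(K)$, consider for each $k$, with $a=\kappa\mu_k$, the scalar equation
\[
dY^k=(-aY^k+\psi^k)\,dt+\phi^k\,dM,\qquad Y_0^k=\eta^k .
\]
Its only solution is $Y_t^k=e^{-at}\big(\eta^k+\int_0^te^{as}(\psi_s^kds+\phi_s^kdM_s)\big)$. Apply the scalar It\^o formula \eqref{scalar} with weight $e^{-\rho t}$, use $2\psi^kY^k\le a(Y^k)^2+(\psi^k)^2/a$, and sum over $k$. We find that the $Y^k$ are the coordinates of some $Y\in\LL(V)$, and that
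\begin{equation}\label{fest}
Q(Y)\le|\eta|_H^2+\kappa^{-1}\|\psi\|_{V^*}^2+\|\phi\|_K^2 .
\end{equation}

\noindent\textbf{\textit{II. Existence and uniqueness.}}
For $y\in\LL(V)$ put $B(y)=Ly+b(\cdot,y,\bF(y))\in\LL(V^*)$. Let $\Gamma(y)$ be the process of Step~I for
\[
\psi=\kappa\Lambda y+B(y),\qquad\phi=\Sigma(\cdot,y,\bF(y)).
\]
Let $\delta$ denote the difference of a quantity for two inputs. By Assumption~\ref{as:forw} there is $c>0$, independent of $\kappa$ and $\rho$, such that for a.e.\ $t$
\[
\E\big[2\langle\delta B,\delta y\rangle+|\delta\phi|_K^2\big]\le\E\big[-\alpha|\delta y|_V^2+c|\delta y|_H^2\big],\qquad
\E|\delta B|_{V^*}^2\le c\,\E|\delta y|_V^2 .
\]
The difference $\delta\Gamma$ solves the diagonal equation with initial value $0$. So \eqref{fest} and \eqref{square} give
\[
Q(\delta\Gamma)\le(\kappa-\alpha+c/\kappa)\|\delta y\|_V^2+c\|\delta y\|_H^2 .
\]
For $\rho>c$ and $\kappa>c/\alpha$, the map $\Gamma$ is therefore a contraction. Every solution is a fixed point, by uniqueness in Step~I. Conversely, at the fixed point the terms in $\kappa$ cancel, so the required equation holds in each coordinate. By Lemma~\ref{lem:ito}, the fixed point lies in $\Sp$ and solves the equation in $V^*$.
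\end{proof}

\section{Existence and uniqueness for the backward equation}\label{sec:back}

We keep the coordinates and the map $\Lambda$ of Section~\ref{sec:forw}.

\begin{assumption}\label{as:back}
\leavevmode
\begin{itemize}
\item[\rm(a)] $\mathbb F$ is the augmented filtration generated by $W$ and $N$.
\item[\rm(b)] $A:V\to V^*$ is bounded and linear, and $2\langle Av,v\rangle+\lambda|v|_H^2\ge\alpha|v|_V^2$ on $V$ for some $\alpha>0$ and $\lambda\ge0$.
\item[\rm(c)] $f:\Omega\times[0,T]\times H^4\times L^2_\nu(H)^2\to H$ is predictable in $(\omega,t)$ and uniformly Lipschitz in the other six variables, and $f(\cdot,0,\dots,0)\in\LL(H)$.
\item[\rm(d)] $\bF_1,\bF_2:L^2(\Omega;H)\to H$ and $\bF_3:L^2(\Omega;L^2_\nu(H))\to L^2_\nu(H)$ are Lipschitz. This holds if they have bounded Fr\'echet derivatives.
\end{itemize}
\end{assumption}

We use (a) only through the scalar representation theorem \cite[Theorem III.4.34]{JS}: every real $\zeta\in L^2(\mathcal F_T)$ equals $\E\zeta+\int_0^T\phi\,dM$ for a unique $\phi\in\LL(K_0)$.

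\begin{theorem}[cf.\ {\cite[Theorem 4.1]{DOS}}]\label{th:back}
Let Assumption~\ref{as:back} hold and let $\xi\in L^2(\Omega,\mathcal F_T;H)$. There is exactly one triple $(Y,Z,U)$, with $Y\in\LL(V)\cap\Sp$ and $(Z,U)\in\LL(K)$, such that a.s., in $V^*$ and for all $t\in[0,T]$,
\begin{equation}\label{bspde}
\begin{split}
\xi=Y_t&+\int_t^T\Big[AY_s+f\big(s,Y_s,\bF_1(Y_s),Z_s,\bF_2(Z_s),U_s,\bF_3(U_s)\big)\Big]ds\\
&+\int_t^TZ_s\,dW_s+\int_t^T\!\!\int_{\R^*}U_s(e)\,\tilde N(ds,de).
\end{split}
\end{equation}
Uniqueness holds already in $\LL(V)\times\LL(K)$.
\end{theorem}

\begin{proof}
Write $\Phi=(Z,U)$, and let $B(Y,\Phi)$ be the square bracket in \eqref{bspde}. The equation reads
\[
dY=B(Y,\Phi)\,dt+\Phi\,dM,\qquad Y_T=\xi .
\]
By (b)--(d), $B$ maps $\mathcal X=\LL(V)\times\LL(K)$ into $\LL(V^*)$. Let $\kappa,\rho>0$, to be chosen. Put $\|y\|_X^2=\E\int_0^Te^{\rho t}|y_t|_X^2dt$ and
\[
Q(y,\phi)=\kappa\|y\|_V^2+\rho\|y\|_H^2+\|\phi\|_K^2 .
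\]
Then $Q^{1/2}$ is a complete norm on $\mathcal X$.

\medskip\noindent\textbf{\textit{I. The diagonal equation.}}
Given $\psi\in\LL(V^*)$, consider for each $k$, with $a=\kappa\mu_k$, the scalar equation
\begin{equation}\label{bdiag}
dY^k=(aY^k-\psi^k)\,dt+\Phi^k\,dM,\qquad Y^k_T=\xi^k .
\end{equation}
It says that
\[
e^{-at}Y_t^k+\int_0^te^{-as}\psi_s^k\,ds=Y_0^k+\int_0^te^{-as}\Phi_s^k\,dM_s,
\]
and that this martingale ends at $\zeta=e^{-aT}\xi^k+\int_0^Te^{-as}\psi^k_sds$. By the representation theorem, \eqref{bdiag} thus has exactly one square-integrable solution. The scalar It\^o formula \eqref{scalar} and the inequality $2\psi^kY^k\le a(Y^k)^2+(\psi^k)^2/a$ give
\[
\E\int_0^Te^{\rho t}\big[(a+\rho)(Y^k)^2+|\Phi^k|^2\big]dt\le e^{\rho T}\E(\xi^k)^2+\frac1a\,\E\int_0^Te^{\rho t}(\psi^k)^2dt .
\]
Sum over $k$. The $(Y^k,\Phi^k)$ are the coordinates of some $(Y,\Phi)\in\mathcal X$, and
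\begin{equation}\label{best}
Q(Y,\Phi)\le e^{\rho T}\E|\xi|_H^2+\kappa^{-1}\|\psi\|_{V^*}^2 .
\end{equation}

\noindent\textbf{\textit{II. Existence and uniqueness.}}
For $(y,\phi)\in\mathcal X$, let $\Gamma(y,\phi)\in\mathcal X$ be the pair of Step~I for
\[
\psi=\kappa\Lambda y-B(y,\phi).
\]
Let $\delta$ denote the difference of a quantity for two inputs. By (c) and (d), $\E|\delta f|_H^2\le C\,\E[|\delta y|_H^2+|\delta\phi|_K^2]$ for a.e.\ $t$. Combine this with (b) and with $2|\langle\delta f,\delta y\rangle|\le|\delta f|_H^2/(2C)+2C|\delta y|_H^2$. We obtain $c>0$, independent of $\kappa$ and $\rho$, such that for a.e.\ $t$
\begin{align*}
-2\,\E\langle\delta B,\delta y\rangle&\le\E\big[-\alpha|\delta y|_V^2+c|\delta y|_H^2+\tfrac12|\delta\phi|_K^2\big],\\
\E|\delta B|_{V^*}^2&\le c\,\E\big[|\delta y|_V^2+|\delta\phi|_K^2\big].
\end{align*}
The difference $\delta\Gamma$ solves the diagonal equation with terminal value $0$. So \eqref{best} and \eqref{square} give
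\begin{align*}
Q(\delta\Gamma)&\le\kappa^{-1}\|\kappa\Lambda\,\delta y-\delta B\|_{V^*}^2\\
&\le\Big(\kappa-\alpha+\frac c\kappa\Big)\|\delta y\|_V^2+c\,\|\delta y\|_H^2+\Big(\frac12+\frac c\kappa\Big)\|\delta\phi\|_K^2 .
\end{align*}
Choose $\rho>c$ and $\kappa>\max(c/\alpha,2c)$. The three coefficients are then strictly smaller than the coefficients $\kappa,\rho,1$ of $Q$. Hence $\Gamma$ is a contraction and has exactly one fixed point.

Every solution of \eqref{bspde} in $\mathcal X$ is a fixed point, by uniqueness for \eqref{bdiag}. Conversely, at the fixed point \eqref{bdiag} becomes $dY^k=B(Y,\Phi)^kdt+\Phi^kdM$ with $Y_T^k=\xi^k$. By Lemma~\ref{lem:ito}, $Y\in\Sp$ and \eqref{bspde} holds.
\end{proof}

\appendix

\section{Some results on Hilbert triples}\label{app:A}

\begin{lemma}\label{lem:basis}
There are an orthonormal basis $(w_k)$ of $H$, contained in $V$, and numbers $\mu_k>0$ such that $v\mapsto(v^k)=(\langle v,w_k\rangle)$ is an isomorphism from $V$ onto the Hilbert space of sequences with $\sum_k\mu_k(v^k)^2<\infty$.
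\end{lemma}

\begin{proof}
Define $S:V\to V$ by $(Su,v)_V=(u,v)_H$. This operator is bounded, self-adjoint, nonnegative and injective. By the spectral theorem, $V$ is the orthogonal sum of the spectral subspaces $V_j$ of $S$ for the intervals $(2^{-j-1},2^{-j}]$, $j\in\mathbf Z$. These subspaces are $S$-invariant, so they are also orthogonal in $H$. Moreover
\[
\tfrac12|v|_V^2\le2^j|v|_H^2\le|v|_V^2\qquad(v\in V_j).
\]
In particular each $V_j$ is closed in $H$. Choose an $H$-orthonormal basis of each $V_j$, give its elements the weight $2^j$, and list all these vectors and weights as $(w_k)$ and $(\mu_k)$. The span of the $w_k$ is dense in $V$, hence in $H$. On this span, $\frac12|v|_V^2\le\sum_k\mu_k(v^k)^2\le|v|_V^2$. Taking completions proves the lemma.
\end{proof}

We take $\sum_k\mu_k(v^k)^2$ as the squared norm of $V$. By duality, $V^*$ is then the sequence space with weights $\mu_k^{-1}$, in the coordinates $\psi^k=\langle\psi,w_k\rangle$.

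For a real process $dy=\psi\,dt+\phi\,dM$ with square-integrable $y_0$, $\psi$ and $\phi$, and for any $\rho\in\R$, It\^o's formula gives
\begin{equation}\label{scalar}
e^{\rho T}\E y_T^2-\E y_0^2=\E\int_0^Te^{\rho t}\big[\rho y^2+2\psi y+|\phi|^2\big]dt .
\end{equation}
The version for the triple follows by summation.

\begin{lemma}\label{lem:ito}
Let $Y\in\LL(V)$, $\psi\in\LL(V^*)$ and $\Phi\in\LL(K)$. Suppose that each coordinate of $Y$ agrees $dt\otimes dP$-a.e.\ with an adapted c\`adl\`ag process $Y^k$ such that $dY^k=\psi^kdt+\Phi^kdM$. Then $\sum_kY^kw_k$ is a version of $Y$ in $\Sp$, it satisfies $dY=\psi\,dt+\Phi\,dM$ in $V^*$, and for every $\rho\in\R$
\begin{equation}\label{energy}
e^{\rho T}\E|Y_T|_H^2-\E|Y_0|_H^2=\E\int_0^Te^{\rho t}\big[\rho|Y|_H^2+2\langle\psi,Y\rangle+|\Phi|_K^2\big]dt .
\end{equation}
If $(Y',\psi',\Phi')$ is another such triple, then
\begin{equation}\label{product}
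\E\langle Y_T,Y'_T\rangle-\E\langle Y_0,Y'_0\rangle=\E\int_0^T\big[\langle\psi,Y'\rangle+\langle\psi',Y\rangle+(\Phi,\Phi')_K\big]dt .
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$, and put $y=Y^k$, $y^*=\sup_t|y_t|$ and $m=\int_0^\cdot\Phi^kdM$. Doob's inequality gives $\sup_t|y_t-y_0|\in L^2(P)$. Since $y\in\LL(\R)$, it follows that $y^*\in L^2(P)$. By It\^o's formula, for all $s,t\in[0,T]$,
\[
y_t^2\le y_s^2+2\int_0^T|\psi^ky|\,dr+[m]_T+4\sup_{r\le T}\Big|\int_0^ry_-\,dm\Big| .
\]
By Davis's inequality, the mean of the last term is at most $C\,\E\big[y^*[m]_T^{1/2}\big]\le\frac12\E(y^*)^2+\frac12C^2\,\E[m]_T$. Average over $s$, take the supremum over $t$, and then take expectations:
\[
\E\sup_t(Y_t^k)^2\le C_T\,\E\int_0^T\big[(Y^k)^2+|\psi^kY^k|+|\Phi^k|^2\big]dt,
\]
where $C_T$ depends only on $T$. The right side is summable in $k$, because $\sum_k|\psi^kY^k|\le|\psi|_{V^*}|Y|_V$. So $\sum_kY_t^kw_k$ converges in $H$ uniformly in $t$, almost surely, and its sum lies in $\Sp$. The equation holds in $V^*$ because it holds in every coordinate. Summing \eqref{scalar} over $k$ gives \eqref{energy}, and polarizing the case $\rho=0$ gives \eqref{product}.
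\end{proof}

\section{Examples concerning the hypotheses}\label{app:B}

These examples are not used in the proofs. They justify the three hypotheses listed in the introduction.

\medskip\noindent\textbf{(i) Bounded derivatives in Theorems~\ref{th:forw} and~\ref{th:back}.}
Let $V=H=\R$, $L=A=0$ and $T>1$. The operator $Y\mapsto(\E Y)^2$ is Fr\'echet differentiable. If $dY=-(\E Y)^2dt+\Phi\,dM$ and $Y_T=1$, then $\E Y_t=1/(1-T+t)$ for $t>T-1$, which blows up as $t\downarrow T-1$. So there is no solution on $[0,T]$. Likewise, $dY=(\E Y)^2dt$ with $Y_0=1$ blows up at time $1$.

\medskip\noindent\textbf{(ii) Bounded derivatives in Theorem~\ref{th:nec}.}
Let $T=1$, $D=(0,1)$, $L=\partial_x^2$ and $f=\bar u$, with $b,\Sigma,g$ and the initial and boundary data all zero. Admit all $\mathcal E$-predictable controls in $\LL(H)$. Let $\bG(u)=\varphi(\E u)$, where $\varphi:\R\to[0,1]$ is smooth, $\varphi(n)=0$ and $\varphi(n+2^{-n})=1$ for $n\ge1$. Put $\hat u=n$ for $t\in(2^{-n},2^{1-n}]$. Then $\nabla_u\hat\Ham=\varphi'(n)=0$, so condition (ii) of the theorem holds. But $J(\hat u+2^{-n})-J(\hat u)\ge2^{-n}$, so condition (i) fails for $\beta=1$.

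\medskip\noindent\textbf{(iii) The filtration in Theorem~\ref{th:back}.}
Let $V=H=\R$, $A=0$, $f=0$ and $\xi=W'_T$, where $W'$ is a further $\mathbb F$-Brownian motion, independent of $(W,N)$. Then $\xi$ is orthogonal to every square-integrable variable $Y_0+\int_0^T\Phi\,dM$, so \eqref{bspde} has no solution.

\medskip\noindent\textbf{(iv) Convexity in Theorem~\ref{th:suff}.}
Let $T=1$, $D=(0,\pi)$, $L=\partial_x^2+1$ and $b=u$, with $\Sigma,g$ and the initial and boundary data all zero. Put $w(x)=\sin x$, $\Adm=\{0,w\}$ and
\[
f=\frac{\varphi(w)}{w}\,u-\varphi(u-y),\qquad\varphi(s)=\sqrt{1+s^2}-1 .
\]
For $\hat u=0$ the state and the adjoint processes vanish. So $\Ham=f$ is concave, and at $y=0$ it equals $0$ for both controls. Conditions (i) and (ii) of the theorem thus hold. However, $Y^w=tw$ and
\[
J(w)=\int_0^1\!\!\int_D\big[\varphi(w)-\varphi((1-t)w)\big]dx\,dt>0=J(0).
\]

\end{document}
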